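# MINIMAX DENSITY ESTIMATION AT A JUMP OF THE WEIGHT FUNCTION: FROM THE ARITHMETIC TO THE LOGARITHMIC MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density is to be estimated from selection biased data at a point where the weight function jumps. The weight is known and bounded away from zero and infinity. For pointwise Lipschitz families of order $\alpha\le1$, Wu and Mao (1996) found that the asymptotic minimax mean squared error of kernel estimates involves the two one-sided weights through their arithmetic mean. We show that this range of $\alpha$ cannot be enlarged. For every $\alpha>1$ a strictly smaller mean takes its place. This mean tends to the logarithmic mean as $\alpha\to\infty$, and in that limit no estimate improves on the best kernel. For local Sobolev balls of any order above $1/2$, the exact replacement is a Stolarsky mean, both for kernel estimates and for arbitrary estimates. For a family of densities analytic in a strip, we obtain the exact minimax constant over all estimates. It involves the logarithmic mean and is attained by an explicit asymmetric kernel.

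*Key words and phrases:* Selection biased data, discontinuous weight, minimax lower bound, minimax kernel, logarithmic mean, Wiener–Hopf factorization.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent with density

$$g(t)=w(t)f(t)/\mu_f,\qquad \mu_f=\int wf, \tag{1.1}$$

where the weight $w$ is known and the density $f$ is not. Jones (1991) proposed to estimate $f(x)$ by

$$\hat f_{K,h}=\frac1{nh\hat\nu_n}\sum_{i=1}^n \frac1{w(X_i)}K\Big(\frac{x-X_i}{h}\Big),\qquad \hat\nu_n=\frac1n\sum_{i=1}^n\frac1{w(X_i)}. \tag{1.2}$$

Write $R(T,f)=E(T-f(x))^2$. For a family $\mathcal F$ of densities, put

$$\rho_n(\mathcal F)=\inf_{K\in L^2,\,h>0}\ \sup_{f\in\mathcal F}R(\hat f_{K,h},f),\qquad R_n(\mathcal F)=\inf_T\sup_{f\in\mathcal F}R(T,f),$$

where $T$ runs over all estimates. Since $K$ may depend on $n$ and $w$, the first infimum also covers the estimates of Bhattacharyya *et al.* (1988).

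For $a<x<b$ and $\alpha,C>0$, let $\mathcal F(C,\alpha;x,a,b)$ consist of the densities that vanish off $[a,b]$ and satisfy

$$|f(y)-\Pi(y)|\le C|y-x|^\alpha,\quad y\in[a,b],\quad\text{for some polynomial $\Pi$ of degree }<\alpha. \tag{1.3}$$

For $\alpha\le1$ this is the family of Wu and Mao (1996). Their work is unusual in allowing the limits $w_+=w(x+)$ and $w_-=w(x-)$ to differ. With $r=2\alpha/(2\alpha+1)$ and $P=\sup_f f(x)\mu_f$, their Theorem 3.1 reads

$$\lim_{n\to\infty}n^r\rho_n=c_\alpha C^{2(1-r)}(P/A)^r,\qquad A=\tfrac12(w_++w_-), \tag{1.4}$$

where $c_\alpha$ depends on $\alpha$ alone. An even kernel yields only the harmonic mean $H$ of $w_+$ and $w_-$ in place of $A$. Their asymmetric kernel removes this loss, so that the jump costs nothing beyond its effect on the number of observations near $x$.

Our purpose is to find how far this conclusion extends. Define

$$M_r=\Big[\int_0^1\big(tw_++(1-t)w_-\big)^{-r}dt\Big]^{-1/r},\qquad L=M_1=\frac{w_+-w_-}{\log w_+-\log w_-}. \tag{1.5}$$

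These means belong to the family of Stolarsky (1975), and $L$ is the logarithmic mean. If $w_+\ne w_-$ and $0<r<1$, then $H<L<M_r<A$. Assuming $w$ bounded away from $0$ and $\infty$, we prove three results.

First, at any jump, (1.4) fails for every $\alpha>1$. It becomes true when $A$ is replaced by a number $W_\alpha<A$, and $W_\alpha\to L$ as $\alpha\to\infty$. The resulting loss tends to the factor $A/L$, which is unbounded in the size of the jump and applies to all estimates. Second, over local Sobolev balls with rate $n^{-r}$, the jump acts exactly like the constant weight $M_r$. This holds for $R_n$ as well as for $\rho_n$. Third, for a family of densities analytic in a strip of half-width $\gamma$, both risks are asymptotic to $P\log n/(2\pi\gamma Ln)$.

For direct samples, optimal kernels for families like (1.3) are due to Sacks and Ylvisaker (1981), their relation to hardest one-dimensional subfamilies to Donoho and Liu (1991), and the constant for analytic densities to Golubev and Levit (1996). Zhao (1997) and Gao (2018) found minimax linear estimates for second order smoothness in white noise, at an interior point and at a boundary point respectively. For biased data, Efromovich (2004) obtained the sharp constant under integrated squared error. There $w$ enters through integrals, and a single jump plays no special part. We know of no earlier evaluation of the cost of a jump beyond the range $\alpha\le1$.

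The logarithmic mean is known to govern Christoffel functions of orthogonal polynomials at a jump (Foulquié Moreno *et al.* (1911.2011 is not intended; see the 2011 entry below), Danka (2015)). Remark 3.1 describes the connection with that work and with filtering theory.

Section 2 contains the assumptions and two general risk bounds. The theorems are stated in Section 3 and illustrated in Section 4. All proofs are in Section 5.

## 2. Preliminary results

The following conditions are in force everywhere. For densities on $[a,b]$ they are those of Wu and Mao (1996).

ASSUMPTION A. The function $w$ is measurable on the line, and $0<\inf w\le\sup w<\infty$.

ASSUMPTION B. The one-sided limits $w_+$ and $w_-$ at $x$ exist.

As $h\downarrow0$, $w(x-hu)$ converges for $u\neq0$ to

$$v(u)=w_+1_{[u<0]}+w_-1_{[u\ge0]}. \tag{2.1}$$

Let $f^*_{K,h}$ be (1.2) with $1/\mu_f$ in place of $\hat\nu_n$. Then

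$$Ef^*_{K,h}=\int K(u)f(x-hu)\,du,\qquad nh\operatorname{Var}f^*_{K,h}=\mu_f\int\frac{K^2(u)f(x-hu)}{w(x-hu)}\,du-h(Ef^*_{K,h})^2. \tag{2.2}$$

For a random variable $Z$, write $\|Z\|=(EZ^2)^{1/2}$. The first lemma is a form of Theorem 2.1(c) of Wu and Mao (1996) that is uniform in the kernel.

LEMMA 2.1. (a) *There are $c<\infty$ and $\epsilon_n\to0$, depending only on $w$, such that for all bounded densities $f$, all $K\in L^2$ and all $h>0$,*

$$\|\hat f_{K,h}-f^*_{K,h}\|\le\epsilon_n(\operatorname{Var}f^*_{K,h})^{1/2}+cn^{-1/2}|Ef^*_{K,h}|.$$

(b) *Fix $K\in L^2$ and let $h=h_n\to0$. Let $\mathcal F_n$ be uniformly bounded families with $\sup_{\mathcal F_n}|f(x-hu)-f(x)|\to0$ for each $u$. Then, uniformly over $\mathcal F_n$,*

$$Ef^*_{K,h}=o(h^{-1/2}),\qquad nh\operatorname{Var}f^*_{K,h}=f(x)\mu_f\int \frac{K^2}{v}+o(1),\qquad \|\hat f_{K,h}-f^*_{K,h}\|=o((nh)^{-1/2}).$$

The second lemma adapts the method of one-dimensional subfamilies to the model (1.1).

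LEMMA 2.2. *Let $\mathcal F_n$ be convex families of bounded densities, and let $f_0\pm q_n\in\mathcal F_n$. Suppose that $|q_n|\le o(1)f_0$ uniformly, $nq_n(x)^2\to\infty$, and $n\mu_{f_0}^{-1}\int wq_n^2/f_0\to\tau^2<\infty$. Then*

$$\rho_n(\mathcal F_n)\ge\frac{q_n(x)^2}{1+\tau^2+o(1)},\qquad R_n(\mathcal F_n)\ge\frac{q_n(x)^2}{\pi^2+\tau^2+o(1)}.$$

## 3. Minimax risks

All three theorems rest on one quadratic problem. Write $\phi^\wedge(\omega)=\int e^{i\omega u}\phi(u)du$. Let $S:\mathbb R\to[0,\infty]$ be even and measurable with $\int(1+S)^{-1}<\infty$. Let $\mathcal H_S$ be the space of real $\phi\in L^2$ with $\int S|\phi^\wedge|^2<\infty$, where $\infty\cdot0=0$. Its members are bounded and continuous, and it is a Hilbert space under

$$Q(\phi,\psi)=\int v\phi\psi+\frac1{2\pi}\int S\,\phi^\wedge\,\overline{\psi^\wedge}.$$

Put

$$\ell=\log\frac{w_-+S}{w_++S},\qquad F(z)=\frac1{2\pi i}\int\frac{\ell(\omega)}{\omega-z}\,d\omega\quad(\operatorname{Im}z>0),$$

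with $\ell=0$ where $S=\infty$. On the real line $F$ denotes the boundary value.

LEMMA 3.1. *Define $k$ by $k^\wedge=e^{-F}/(w_++S)$. Then $k\in\mathcal H_S$, and $Q(k,\phi)=\phi(0)$ for all $\phi\in\mathcal H_S$. The transform $(vk)^\wedge$ is bounded, and it equals $1-Sk^\wedge$ where $S<\infty$. Moreover,*

$$\sup_{\phi\ne0}\frac{\phi(0)^2}{Q(\phi,\phi)}=k(0)=\int_0^1\Big[\frac1{2\pi}\int\frac{d\omega}{tw_++(1-t)w_-+S(\omega)}\Big]dt. \tag{3.1}$$

*Remark 3.1.* By (3.1), the value of the problem at a jump is the average of its values for all constant weights between $w_-$ and $w_+$. The proof uses the classical Wiener–Hopf method. The formal case $w_+=0$ is the filtering formula of Yovits and Jackson (1955), whose expression as an average is a case of the identity of Guo *et al.* (2005). Venkat *et al.* (2013) study a related channel with a jump in the signal-to-noise ratio. The band-limited case (3.2) below corresponds to the limiting Christoffel–Darboux kernel of Foulquié Moreno *et al.* (2011), and we claim no novelty for that function.

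Two choices of $S$ will be used. For $S=|\omega|^{2m}$ with $m>1/2$, denote $k$ by $k_m$. For $S=0$ on $[-1,1]$ and $S=\infty$ elsewhere, denote it by $k_\infty$. In the latter case, with $\beta=w_-/w_+$, we have $F(\omega)=\frac12\log\beta+\frac{i\log\beta}{2\pi}\log\frac{1+\omega}{1-\omega}$ on $(-1,1)$. Hence

$$k_\infty(u)=\frac1{\pi\sqrt{w_+w_-}}\int_0^1\cos\Big(\omega u+\frac{\log\beta}{2\pi}\log\frac{1+\omega}{1-\omega}\Big)d\omega,\qquad \int vk_\infty^2=k_\infty(0)=\frac1{\pi L}. \tag{3.2}$$

We begin with the families (1.3). Define

$$\Lambda_\alpha(v)=\min\Big\{\int v\,(|\Pi(u)|-|u|^\alpha)_+^2\,du:\ \deg\Pi<\alpha,\ \Pi(0)=1\Big\}. \tag{3.3}$$

Let $\Pi_*$ be a minimizer, and put

$$\phi_*=\operatorname{sign}(\Pi_*)(|\Pi_*|-|u|^\alpha)_+,\qquad W_\alpha=\frac{\Lambda_\alpha(v)}{\Lambda_\alpha(1)},\qquad c_\alpha=\frac{r^r(1-r)^{1-r}}{\Lambda_\alpha(1)^{r}}.$$

THEOREM 3.1. *Let $\mathcal F=\mathcal F(C,\alpha;x,a,b)$, $\alpha>0$, and $P=\sup_{\mathcal F}f(x)\mu_f$.*

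(a) *We have*

$$\lim_{n\to\infty} n^r\rho_n(\mathcal F)=c_\alpha C^{2(1-r)}(P/W_\alpha)^r,\qquad \liminf_{n\to\infty}\frac{R_n(\mathcal F)}{\rho_n(\mathcal F)}\ge\pi^{-2/(2\alpha+1)}.$$

*The first limit is attained by $K=v\phi_*/\int v\phi_*$ and $h=[2\alpha P/(nC^2\Lambda_\alpha(v))]^{1/(2\alpha+1)}$.*

(b) *If $\alpha\le1$, then $W_\alpha=A$. If $\alpha>1$ and $w_+\ne w_-$, then $W_\alpha<A$.*

(c) $\lim_{\alpha\to\infty}W_\alpha=L$.

*Remark 3.2.* Part (a) follows familiar lines and recovers (1.4) when $\alpha\le1$. The substance lies in (b) and (c). Divide $n^rR_n(\mathcal F)$ by the right side of (1.4). By (a) and (c), the lower and upper limits of this ratio as $n\to\infty$ both tend to $A/L$ as $\alpha\to\infty$. Thus, for any given jump and all large $\alpha$, no estimate of any kind attains (1.4).

For Sobolev smoothness the effective weight has a closed form at every order. Let $m=\alpha+1/2$, let $\mathcal H^m$ be $\mathcal H_S$ for $S=|\omega|^{2m}$, and write $|\phi|_m^2=(2\pi)^{-1}\int|\omega|^{2m}|\phi^\wedge|^2$. Fix a density $f_0\in\mathcal H^m$ with $f_0(x)>0$, and a sequence $\eta_n\to0$ with $n^{r/2}\eta_n\to\infty$. The local Sobolev ball is

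$$\mathcal S_n=\{f\in\mathcal H^m:\ f\text{ is a density},\ |f-f_0|_m\le C,\ \sup|f-f_0|\le\eta_n\}.$$

THEOREM 3.2. *Let $\alpha>0$, $P=f_0(x)\mu_{f_0}$ and $B_\alpha=(1-r)/\sin(\pi r)$.*

(a) *We have*

$$\lim_{n\to\infty}n^r\rho_n(\mathcal S_n)=B_\alpha C^{2(1-r)}(P/M_r)^r.$$

*The limit is attained by $K=vk_m$ and $h=[P/(nC^2)]^{1/(2\alpha+1)}$.*

(b) *There is a constant $N_\alpha\in[\pi^{-2(1-r)}B_\alpha,B_\alpha]$, depending on $\alpha$ alone, such that*

$$\lim_{n\to\infty}n^rR_n(\mathcal S_n)=N_\alpha C^{2(1-r)}(P/M_r)^r.$$

*Remark 3.3.* Taking $w\equiv1$ shows that $N_\alpha$ is the minimax constant for direct samples. We do not evaluate it. The theorem nevertheless gives the exact dependence of $R_n$ on the jump. In particular, nonlinear estimates save the same proportion of the kernel risk whatever the size of the jump.

Finally, for $\gamma>0$ let $\mathcal A(C,\gamma)$ be the family of continuous densities on the line with

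$$\|f\|_\gamma^2=\frac1{2\pi}\int e^{2\gamma|\omega|}|f^\wedge|^2\le C^2.$$

THEOREM 3.3. *Suppose that $\mathcal A=\mathcal A(C,\gamma)$ is not empty, and let $P=\sup_{\mathcal A}f(x)\mu_f$. Then*

$$\lim_{n\to\infty}\frac n{\log n}R_n(\mathcal A)=\lim_{n\to\infty}\frac n{\log n}\rho_n(\mathcal A)=\frac P{2\pi\gamma L}.$$

*The limit is attained by $K=vk_\infty$ and $h=2\gamma/\log n$, which require no knowledge of $C$ or $P$.*

## 4. Comparison of kernels

The kernel of Wu and Mao is the even kernel that is optimal without a jump, multiplied by $v/A$. The proof of Theorem 3.1(b) shows why this recipe stops at $\alpha=1$. For $\alpha>1$ the product has a nonzero moment of some order $j$ with $1\le j<\alpha$, and so it has a bias of order at least $h^j$. The minimax kernels avoid this by making the factor that multiplies $v$ asymmetric too. In (3.2) this is done by a phase shift. For $m=1$ it amounts to using two bandwidths:

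$$k_1(u)=\frac{\exp(-\sqrt{v(u)}\,|u|)}{\sqrt{w_+}+\sqrt{w_-}}.$$

One could instead keep an even kernel, for which $\int K^2/v=H^{-1}\int K^2$. For $K(u)=\sin u/(\pi u)$, the calculation in the proof of Theorem 3.3 gives the maximal risk over $\mathcal A$ with $H$ in place of $L$. Its asymptotic efficiency is therefore $H/L$.

Table 1. Effective weights for several values of $\beta=w_-/w_+$.

| $\beta$ | 0.01 | 0.1 | 0.5 | 1.0 | 5.0 |
|---|---|---|---|---|---|
| $M_{1/2}/A$ | 0.599 | 0.787 | 0.971 | 1.000 | 0.873 |
| $M_{2/3}/A$ | 0.540 | 0.762 | 0.968 | 1.000 | 0.858 |
| $L/A$ | 0.426 | 0.711 | 0.962 | 1.000 | 0.828 |
| $H/L$ | 0.092 | 0.465 | 0.924 | 1.000 | 0.671 |

For analytic densities, the last two rows split the ratio $H/A$ into two factors. The factor $H/L$ is recovered by the right kernel, while $L/A$ is recovered by no estimate. As $\beta\to0$, $L/A\sim2/\log(1/\beta)$.

## 5. Proofs

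The letter $c$ denotes a positive constant that may change between occurrences.

PROOF OF LEMMA 2.1. (a) Drop the subscripts and put $D=(\mu_f\hat\nu_n)^{-1}-1$. Then

$$\hat f-f^*=D(f^*-Ef^*)+D\,Ef^*.$$

By Assumption A, $D$ is bounded and $|D|\le c|\mu_f\hat\nu_n-1|$. The variable $\mu_f\hat\nu_n-1$ is an average of bounded, independent, centered terms. Hence $\|D\|\le cn^{-1/2}$, which handles the second summand.

Let $\Omega=\{|\mu_f\hat\nu_n-1|>n^{-1/4}\}$. Off $\Omega$ we have $|D|\le cn^{-1/4}$. Write $f^*-Ef^*=n^{-1}\sum Z_i$, where $Z_i$ is a centered function of $X_i$. Hoeffding's inequality gives $\Pr(\Omega\mid X_1)\le ce^{-\sqrt n/c}$. By convexity and symmetry,

$$E[(f^*-Ef^*)^21_\Omega]\le E[Z_1^21_\Omega]\le cne^{-\sqrt n/c}\operatorname{Var}f^*.$$

This proves (a).

(b) For each $s>0$,

$$|Ef^*|\le\sup f\int_{|u|\le s}|K|+\Big(h^{-1}\sup f\int_{|u|>s}K^2\Big)^{1/2},$$

which gives the first assertion. The second follows from (2.2) by dominated convergence, and the third from (a). □

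PROOF OF LEMMA 2.2. Let $f_\theta=f_0+\theta q_n$ for $|\theta|\le1$, and let $U=q_n/f_\theta$. The score of one observation is $U-E_\theta U$, and $nE_\theta U^2\to\tau^2$ uniformly in $\theta$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for $\theta$ below by the reciprocal of the sum of the mean Fisher information of the sample and the information of the prior. The prior density $\cos^2(\pi\theta/2)$ has information $\pi^2$. This proves the bound on $R_n$.

Given $K$ and $h$, let $\kappa(t)=K((x-t)/h)/(hw(t))$ and $d=\int\kappa wq_n$. The bias $b_\theta=\int\kappa wf_\theta-f_\theta(x)$ of $f^*$ is affine in $\theta$ with slope $d-q_n(x)$. Choose $\theta=\pm1$ with $|b_\theta|\ge|d-q_n(x)|$. Since

$$d=\mu_{f_\theta}\operatorname{Cov}_\theta(\kappa,U)+E_\theta f^*\,E_\theta U,\qquad \operatorname{Var}_\theta f^*=n^{-1}\mu_{f_\theta}^2\operatorname{Var}_\theta\kappa,$$

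we obtain, uniformly in $K$ and $h$,

$$|q_n(x)|\le(1+o(1))|b_\theta|+(\tau+o(1))(\operatorname{Var}_\theta f^*)^{1/2}+O(n^{-1/2}).$$

The Cauchy–Schwarz inequality now gives $R(f^*,f_\theta)\ge q_n(x)^2/(1+\tau^2+o(1))$. By Lemma 2.1(a), $R(\hat f,f_\theta)^{1/2}\ge(1-o(1))R(f^*,f_\theta)^{1/2}-O(n^{-1/2})$, and the bound on $\rho_n$ follows. □

PROOF OF LEMMA 3.1. The function $\ell$ is even, bounded and integrable. Thus $F$ lies in the Hardy space of square integrable functions on the upper half plane. Its real part is half the Poisson integral of $\ell$, so it is bounded and has boundary value $\ell/2$. It follows that $1-e^{-F}$ and $e^F-1$ also lie in the Hardy space. Since $F(-\bar z)=\overline{F(z)}$, the function $k$ is real. Since $|k^\wedge|\le c/(1+S)$, it belongs to $\mathcal H_S$.

Let $\Delta=w_--w_+$. On the real line,

$$\Delta k^\wedge=e^{-F}(e^\ell-1)=(1-e^{-F})+\overline{(e^F-1)}.$$

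By the Paley–Wiener theorem, the two summands are transforms of functions supported on $(0,\infty)$ and $(-\infty,0)$ respectively. Hence $\Delta k1_{(0,\infty)}$ has transform $1-e^{-F}$, and

$$(vk)^\wedge=w_+k^\wedge+1-e^{-F}.$$

This is bounded, and it equals $1-Sk^\wedge$ where $S<\infty$. Parseval's identity gives $Q(k,\phi)=\phi(0)$, and with it the first equality in (3.1). Finally,

$$\Delta k(0)=\lim_{y\to\infty}y\int_0^\infty e^{-yu}\Delta k(u)\,du=\lim_{y\to\infty}y\big(1-e^{-F(iy)}\big)=\frac1{2\pi}\int\ell .$$

For $\Delta\ne0$ this is the second equality in (3.1). For $\Delta=0$ we have $F=0$, and the equality is immediate. □

PROOF OF THEOREM 3.1(a). The polynomials in (1.3) are bounded in $L^1[a,b]$, so their coefficients are bounded. Hence $\mathcal F$ is uniformly bounded and equicontinuous at $x$. It is convex and contains the uniform density, so $0<P<\infty$.

Denote the integral in (3.3) by $J_v(\Pi)$. It is convex, continuously differentiable and coercive in the coefficients of $\Pi$, so $\Pi_*$ exists. The function $\phi_*$ is continuous with compact support, and $\phi_*(0)=1$. Write $\Lambda=\Lambda_\alpha(v)=\int v\phi_*^2$ and $\zeta=\int v|\phi_*||u|^\alpha$. Stationarity gives

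$$\int v\phi_*u^j\,du=0,\qquad 1\le j<\alpha. \tag{5.1}$$

Also $J_v(\Pi_*(\lambda\,\cdot))=\lambda^{-1}\int v(|\Pi_*|-\lambda^{-\alpha}|u|^\alpha)_+^2$ is least at $\lambda=1$. Differentiation yields $\Lambda=2\alpha\zeta$. Therefore $\int v\phi_*=\int v\phi_*\Pi_*=\Lambda+\zeta=\Lambda/r$.

Take the stated $K$ and $h$, and put $\delta=Ch^\alpha$. By (5.1), for large $n$ the bias of $f^*$ is at most $\delta\zeta r/\Lambda=(1-r)\delta$ in absolute value. Its variance is at most $(1+o(1))Pr^2/(nh\Lambda)=(1+o(1))r(1-r)\delta^2$. By Lemma 2.1(b), the maximal risk of $\hat f_{K,h}$ is at most $(1-r+o(1))\delta^2$. This is the claimed value.

For the lower bounds, take $f\in\mathcal F$ with $f(x)\mu_f$ close to $P$. Mix it with the uniform density, giving the latter a small weight $\epsilon$. Replace the mixture by its approximating polynomial on a small interval $|y-x|\le\eta$, and add a constant on $[a,b]$ to restore total mass one. The resulting density $f_0$ is bounded away from zero on $[a,b]$. It equals a polynomial $\Pi_0$ of degree $<\alpha$ for $|y-x|\le\eta$, and $|f_0-\Pi_0|\le(1-\epsilon)C|y-x|^\alpha$ on $[a,b]$. The number $P_0=f_0(x)\mu_{f_0}$ can be made arbitrarily close to $P$.

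For $h\to0$ and $\delta=Ch^\alpha$, put

$$q_n(y)=\delta\Big[\phi_*\Big(\frac{x-y}h\Big)-\frac h{b-a}\int\phi_*\Big],\qquad y\in[a,b].$$

This differs from a polynomial of degree $<\alpha$ by $\delta(\phi_*-\Pi_*)((x-y)/h)$. The difference is at most $C|y-x|^\alpha$ in absolute value, and it tends to zero uniformly for $|y-x|>\eta$. Thus $f_0\pm q_n\in\mathcal F$ for large $n$. Choose $h$ so that $n\delta^2h\Lambda/P_0=\tau^2$. Lemma 2.2 then applies, with

$$q_n(x)^2\sim\delta^2=C^{2(1-r)}\big(\tau^2P_0/(n\Lambda)\big)^r.$$

Take $\tau^2=2\alpha$ for $\rho_n$ and $\tau^2=2\alpha\pi^2$ for $R_n$, and let $P_0\to P$. □

PROOF OF THEOREM 3.1(b). By convexity and symmetry, $J_1$ has an even minimizer $\Pi$. For it, $J_v(\Pi)=A\Lambda_\alpha(1)$, so $W_\alpha\le A$. If $\alpha\le1$, the only candidate is $\Pi\equiv1$, and equality holds.

Let $\alpha>1$ and $w_+\neq w_-$, and suppose that equality holds. Then we may take $\Pi_*=\Pi$, and $\phi_*$ is even. Let $N\ge1$ be the largest integer below $\alpha$. The integral in (5.1) equals $(w_-+(-1)^jw_+)\int_0^\infty\phi_*u^j$. Hence $\int_0^\infty\phi_*u^j=0$ for $1\le j\le N$.

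The even polynomial $\Pi$ has at most $\lfloor N/2\rfloor\le N-1$ positive zeros $z_i$, counted with multiplicity. So $p(u)=u\prod_i(z_i-u)$ is a combination of $u,\dots,u^N$, and $\int_0^\infty\phi_*p=0$. But $\phi_*p\ge0$ on $(0,\infty)$, with strict inequality near zero. This is a contradiction. □

PROOF OF THEOREM 3.1(c). We show that, after rescaling, the constraint becomes a restriction on the spectrum in the limit. The width of the limiting band is not needed, because it cancels in the ratio $W_\alpha$.

By a change of scale, $e_\alpha(v)=\alpha\Lambda_\alpha(v)$ is the minimum of $\int v\phi^2$ subject to

$$\phi(0)=1,\qquad|\phi(u)-\Pi(u)|\le|u/\alpha|^\alpha\ \text{ for all $u$, for some $\Pi$ of degree }<\alpha. \tag{5.2}$$

These minima are bounded as $\alpha\to\infty$. Indeed, $\phi(u)=\sin(u/4)/(u/4)$ has $|\phi^{(j)}|\le4^{-j}$. If $N<\alpha\le N+1$, its Taylor remainder after degree $N$ is at most

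$$\min\Big\{\frac{2|u/4|^N}{N!},\frac{|u/4|^{N+1}}{(N+1)!}\Big\}\le\frac{2|u/4|^\alpha}{N!}.$$

Since $e<4$, this is at most $|u/\alpha|^\alpha$ for large $\alpha$.

Fix a sequence of values $\alpha\to\infty$. Call $(\phi_\alpha)$ *admissible* if it is bounded in $L^2$ and, for some constant $c$ and polynomials $\Pi_\alpha$ of degree $<\alpha$,

$$|\phi_\alpha(u)-\Pi_\alpha(u)|\le c\max(1/2,|u|/\alpha)^\alpha\qquad\text{for all }u. \tag{5.3}$$

Let $V_0$ be the linear space of strong $L^2$ limits of admissible sequences, and let $V$ be its closure.

*Step 1: local bounds.* A polynomial $p$ of degree at most $N$ satisfies

$$|p|+\frac{|p'|}{N+1}\le c\,(N+1)^{1/2}\|p\|_{L^2[-1,1]}\quad\text{on }[-1/4,1/4],$$

with an absolute constant. This follows from the uniform boundedness of the orthonormal Legendre polynomials on $[-1/2,1/2]$ (Szegő (1975), Theorem 7.3.3) and Bernstein's inequality for derivatives. For an admissible sequence, $\phi_\alpha-\Pi_\alpha$ is exponentially small on $[-\alpha/2,\alpha/2]$. Rescaling therefore gives, with an absolute constant $c_0$,

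$$|\Pi_\alpha|+|\Pi_\alpha'|\le c_0\|\phi_\alpha\|_2+o(1)\quad\text{on }[-\alpha/8,\alpha/8].$$

There are three consequences. If $\phi_\alpha\to\psi$ weakly, then $\Pi_\alpha\to\psi$ locally uniformly, by the Arzelà–Ascoli theorem. Next, $\sup|\psi|\le c_0\|\psi\|_2$ on $V_0$, and hence on $V$. Lastly, $e_\alpha(v)$ is bounded away from zero.

*Step 2: the form of $V$.* A shift by $s$ multiplies the right side of (5.3) by at most $e^{2|s|}$. Replacing $u$ by $\lambda u$ with $0<\lambda<1$ does not increase it. So $V$ is invariant under both operations.

By Wiener's theorem (Rudin (1987), Theorem 9.17), a closed translation invariant subspace of complex $L^2$ consists of all functions whose transforms vanish off some measurable set $\Omega$. Apply this to $V+iV$. Up to null sets, $\Omega$ is symmetric and $\lambda\Omega\subset\Omega$ for each $\lambda\in(0,1)$. By Fubini's theorem $\Omega$ is an interval $(-\sigma,\sigma)$, up to a null set. Step 1 excludes $\sigma=\infty$.

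*Step 3: weak limits of admissible sequences lie in $V$.* Let $\chi$ be bounded with compact support and $\int\chi=0$. For $0<\lambda_0<1$ define

$$T\phi(u)=\frac1{1-\lambda_0}\int_{\lambda_0}^1(\chi*\phi)(\lambda u)\,d\lambda.$$

This operator does not raise the degree of a polynomial, and by the bounds in Step 2 it preserves admissibility. On the Fourier side it has the integral kernel

$$(\omega,\xi)\mapsto(1-\lambda_0)^{-1}1_{[\lambda_0<\omega/\xi<1]}\,\chi^\wedge(\xi)/|\xi|.$$

The squared $L^2$ norm of this kernel is $(1-\lambda_0)^{-1}\int|\chi^\wedge(\xi)|^2|\xi|^{-1}d\xi$. This integral, familiar from the wavelet transform, is finite because $\chi^\wedge$ is Lipschitz, square integrable and zero at the origin. So $T$ is compact.

If an admissible sequence converges weakly to $\psi$, its image under $T$ converges strongly, and so $T\psi\in V_0$. Letting $\lambda_0\uparrow1$ gives $\chi*\psi\in V$. Now let $\chi$ be the uniform density on $[-1/s,1/s]$ minus that on $[-s,s]$. As $s\to\infty$, $\chi*\psi\to\psi$ in $L^2$. Hence $\psi\in V$.

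*Step 4: comparison of two weights.* Let $v$ and $v'$ be two functions of the form (2.1), with logarithmic means $L$ and $L'$. From any sequence $\alpha\to\infty$, extract a subsequence along which $e_\alpha(v)$ and $e_\alpha(v')$ converge and the minimizers for $v$ converge weakly to some $\psi$. Form $V$ for this subsequence. Steps 1 and 3 give $\psi(0)=1$ and $\psi\in V$, so $\sigma>0$. Lemma 3.1, with $S=0$ on $[-\sigma,\sigma]$ and $S=\infty$ elsewhere, gives

$$\min\Big\{\int v\phi^2:\phi\in V,\ \phi(0)=1\Big\}=\pi L/\sigma.$$

By weak lower semicontinuity, $\lim e_\alpha(v)\ge\pi L/\sigma$.

Next choose $\psi_1\in V_0$ with $\psi_1(0)=1$ and $\int v'\psi_1^2$ close to $\pi L'/\sigma$. Let $(\phi_\alpha)$ be admissible with strong limit $\psi_1$, so that $\Pi_\alpha(0)\to1$. Replace $\phi_\alpha$ by $\Pi_\alpha$ on $[-\alpha/2,\alpha/2]$, which does not change the limit. For fixed $\lambda<1$, the function $\phi_\alpha(\lambda u)/\Pi_\alpha(0)$ then satisfies (5.2) for large $\alpha$, since $c\lambda^\alpha\to0$. Thus $\lim e_\alpha(v')\le\lambda^{-1}\int v'\psi_1^2$, and hence $\lim e_\alpha(v')\le\pi L'/\sigma$.

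We have shown that $\liminf_{\alpha\to\infty}e_\alpha(v)/e_\alpha(v')\ge L/L'$. Applying this to the pairs $(v,1)$ and $(1,v)$ completes the proof. □

PROOF OF THEOREM 3.2(a). Take the stated $h$ and put $\delta=Ch^\alpha$, so that $nh\delta^2=P$ and $\delta^2=C^{2(1-r)}(P/n)^r$. For $f\in\mathcal S_n$ we have $\int|f-f_0|\le2\int\min(f_0,\eta_n)\to0$. So $f(x)\mu_f\to P$ uniformly, and Lemma 2.1(b) applies. Write $k=k_m$. Since $(2\pi)^{-1}\int(z+|\omega|^{2m})^{-1}d\omega=B_\alpha z^{-r}$, formula (3.1) gives

$$Q(k,k)=k(0)=B_\alpha M_r^{-r}. \tag{5.4}$$

Let $\langle\cdot,\cdot\rangle_m$ be the bilinear form of $|\cdot|_m$. By Lemma 3.1, the bias of $f^*_{vk,h}$ is $-\langle k,f(x-h\,\cdot)\rangle_m$. We have $|\phi(x-h\,\cdot)|_m=h^\alpha|\phi|_m$ for every $\phi$, so $f-f_0$ contributes at most $\delta|k|_m$. Splitting the frequencies at $s>0$ bounds the contribution of $f_0$ by

$$ch^\alpha\Big[\Big(\int_{|\omega|\le s}|\omega|^{2m}|k^\wedge|^2\Big)^{1/2}+\Big(\int_{|\omega|>s/h}|\omega|^{2m}|f_0^\wedge|^2\Big)^{1/2}\Big].$$

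With $s=h^{1/2}$ this is $o(\delta)$. The maximal risk is therefore at most $\delta^2(|k|_m^2+\int vk^2+o(1))=\delta^2(k(0)+o(1))$.

Let $\mathcal D$ be the space of smooth compactly supported functions with integral zero. It is dense in $\mathcal H^m$, because the integral of a test function can be cancelled by a wide, flat bump of small norm. Take $\psi\in\mathcal D$ with $|\psi|_m=1$ and $\psi(0)\ne0$. Lemma 2.2 with $q_n(y)=\delta\psi((x-y)/h)$ gives

$$\liminf\frac{\rho_n}{\delta^2}\ge\frac{\psi(0)^2}{|\psi|_m^2+\int v\psi^2},\qquad\liminf\frac{R_n}{\delta^2}\ge\frac{\psi(0)^2}{\pi^2|\psi|_m^2+\int v\psi^2}. \tag{5.5}$$

The supremum of the first ratio is $k(0)$, which proves (a). By (5.4) for the weight $v/\pi^2$, the supremum of the second is $\pi^{-2(1-r)}k(0)$. □

PROOF OF THEOREM 3.2(b). Multiplying $w$ by a constant changes neither the model nor $P/M_r$, so assume $M_r=1$. We show that $R_n/\delta^2$ converges to a limit depending only on $\alpha$. The bounds on the limit then follow from (a) and (5.5).

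*Step 1: a spectral measure that does not depend on the jump.* Define $G$ on $(\mathcal H^m,Q)$ by $Q(G\phi,\psi)=\int v\phi\psi$. It is self-adjoint, $0\le G\le I$, and $Q((I-G)\phi,\phi)=|\phi|_m^2$. Let $\Sigma$ be the spectral measure of $G$ for the vector $k$. For the weight $tv$, $t>0$, the function of Lemma 3.1 is $(I+(t-1)G)^{-1}k$. Thus (5.4) gives

$$\int\frac{\Sigma(d\lambda)}{1+(t-1)\lambda}=B_\alpha t^{-r}.$$

Expanding about $t=1$ identifies all the moments of $\Sigma$. They show that $\Sigma$ is $B_\alpha$ times the beta distribution with parameters $r$ and $1-r$, whatever $w_+$ and $w_-$ are.

*Step 2: a finite-dimensional problem.* Fix $0<\epsilon<1/2$ and let $J_0=(1-\epsilon,1)$. Divide $[\epsilon,1-\epsilon]$ into intervals $J_1,\dots,J_d$, depending only on $\epsilon$, such that $\gamma_j\le(1-\lambda)/\lambda\le(1+\epsilon)\gamma_j$ on $J_j$ for some $\gamma_j>0$. Let $E_j$ be the spectral projection of $G$ on $J_j$. For $0\le j\le d$ put

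$$s_j^2=\int_{J_j}\frac{\Sigma(d\lambda)}\lambda,\qquad \psi_j=s_j^{-1}G^{-1}E_jk,\qquad\theta_j(\phi)=\int v\psi_j\phi=s_j^{-1}Q(E_jk,\phi).$$

The spectral theorem gives

$$\int v\psi_i\psi_j=1_{[i=j]},\qquad \psi_j(0)=s_j,\qquad\Big|\sum_{j=1}^d\theta_j\psi_j\Big|_m^2\le(1+\epsilon)\sum_{j=1}^d\gamma_j\theta_j^2. \tag{5.6}$$

For $j\ge1$, the Cauchy–Schwarz inequality gives $\theta_j(\phi)^2\le Q(GE_j\phi,E_j\phi)\le\gamma_j^{-1}|E_j\phi|_m^2$. Also $\phi(0)-\sum_{j=0}^ds_j\theta_j(\phi)=Q(1_{(0,\epsilon)}(G)k,\phi)$. Hence, with $b_\epsilon^2=\int_0^\epsilon(1-\lambda)^{-1}\Sigma(d\lambda)$,

$$\sum_{j=1}^d\gamma_j\theta_j(\phi)^2\le|\phi|_m^2,\qquad\Big|\phi(0)-\sum_{j=0}^ds_j\theta_j(\phi)\Big|\le b_\epsilon|\phi|_m. \tag{5.7}$$

Both $s_0$ and $b_\epsilon$ tend to zero with $\epsilon$.

Let $\Theta=\{\theta\in\mathbb R^d:\sum\gamma_j\theta_j^2\le1\}$. Let $D_\epsilon$ be the minimax mean squared error for estimating $\sum_{j=1}^ds_j\theta_j$ from one observation of $N(\theta,I_d)$, $\theta\in\Theta$. By Step 1, $D_\epsilon$ depends only on $\alpha$ and $\epsilon$. As $\Theta$ is compact, it is attained by the Bayes rule $t_*$ of a least favorable prior, and $t_*$ is bounded and continuous.

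*Step 3: upper bound.* Put

$$Y_j=\delta^{-1}\Big[\hat f_{v\psi_j,h}-\int v(u)\psi_j(u)f_0(x-hu)du\Big],\qquad T_n=f_0(x)+\delta\big[s_0Y_0+t_*(Y_1,\dots,Y_d)\big].$$

Take any sequence $f_n\in\mathcal S_n$, and let $\phi_n(u)=\delta^{-1}(f_n-f_0)(x-hu)$, so that $|\phi_n|_m\le1$. By Lemma 2.1(b) and polarization, the vector $(Y_j-\theta_j(\phi_n))_{j=0}^d$ differs by $o(1)$ in mean square from a centered sum of independent terms whose covariance matrix tends to $I_{d+1}$. The terms are bounded by $O((nh\delta)^{-1})=o(1)$, so the vector is asymptotically standard normal.

By (5.7), $(\theta_j(\phi_n))_{j=1}^d\in\Theta$. Passing to subsequences along which it converges, and using (5.7) and Minkowski's inequality to bound the risk of $T_n$, we get

$$\limsup R_n^{1/2}/\delta\le D_\epsilon^{1/2}+s_0+b_\epsilon. \tag{5.8}$$

*Step 4: lower bound.* By density of $\mathcal D$, Gram–Schmidt and (5.6), there are $\chi_1,\dots,\chi_d\in\mathcal D$, orthonormal in $L^2(v\,du)$, such that for all $\theta\in\Theta$,

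$$\Big|\sum\theta_j\chi_j\Big|_m\le1+\epsilon,\qquad\Big|\sum\theta_j(\chi_j(0)-s_j)\Big|\le\epsilon.$$

For large $n$ and all $\theta\in\Theta/(1+\epsilon)$, the function $f_\theta(y)=f_0(y)+\delta\sum\theta_j\chi_j((x-y)/h)$ belongs to $\mathcal S_n$.

The likelihood ratio of one observation against $f_0$ is $(1+\theta\cdot U)/(1+\theta\cdot E_0U)$, where $U_j(y)=\delta\chi_j((x-y)/h)/f_0(y)$. Here $\sup|U|\to0$, $\sqrt nE_0U\to0$ and $nE_0UU^{\mathsf T}\to I_d$. The log likelihood ratio of the sample is therefore

$$\theta\cdot\sum_i\big(U(X_i)-E_0U\big)-|\theta|^2/2+o_p(1),$$

and the experiments converge weakly to $N(\theta,I_d)$. Estimates of $\sum\theta_j\chi_j(0)$ may be confined to a compact interval. For such a decision space and a continuous loss, the lower limit of the minimax risks is at least the minimax risk of the limit experiment (Le Cam (1986), Section 7.4).

Shrinking $\Theta$ by the factor $1+\epsilon$ divides the root minimax risk by at most $1+\epsilon$. To see this, divide the observation by $1+\epsilon$ and add independent noise to restore unit variance. Thus

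$$\liminf R_n^{1/2}/\delta\ge D_\epsilon^{1/2}/(1+\epsilon)-\epsilon. \tag{5.9}$$

By (5.9) and (a), $D_\epsilon$ stays bounded. Letting $\epsilon\to0$ in (5.8) and (5.9) shows that $R_n/\delta^2$ converges to $N_\alpha=\lim_{\epsilon\to0}D_\epsilon$. □

PROOF OF THEOREM 3.3. The family $\mathcal A$ is convex, uniformly bounded, equicontinuous and translation invariant, so $0<P<\infty$. Write $k=k_\infty$.

By Lemma 3.1, the transform of $K=vk$ is bounded and equals one on $[-1,1]$. For $h=2\gamma/\log n$, the bias of $f^*_{K,h}$ is therefore at most

$$c\int_{|\omega|>1/h}|f^\wedge|=O(e^{-\gamma/h})=O(n^{-1/2})$$

in absolute value, uniformly over $\mathcal A$. By Lemma 2.1(b) and (3.2), the maximal risk of $\hat f_{K,h}$ is $(P+o(1))/(\pi Lnh)$. This is the upper bound.

For the lower bound, take $f\in\mathcal A$ with $f(x)\mu_f$ close to $P$. Convolve it with a Fejér kernel to get a density $f_0$ with $f_0^\wedge(\omega)=f^\wedge(\omega)(1-|\omega|/s)_+$. Then $\|f_0\|_\gamma<C$, and $f_0(x)\mu_{f_0}$ is close to $P$ when $s$ is large. Fix $0<\epsilon<1$ and $t>0$, let $h=2\gamma/((1-\epsilon)\log n)$, and put

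$$q_n(y)=\frac{t\,f_0(y)}{\sqrt{nh}}\Big[k\Big(\frac{x-y}h\Big)-a_n\Big],\qquad a_n=\int f_0(y)\,k\Big(\frac{x-y}h\Big)dy.$$

Then $\int q_n=0$ and $|q_n|\le o(1)f_0$. Lemma 2.1(b) gives $a_n=o(h^{1/2})$, so $\|q_n\|_2=O(n^{-1/2})$. The transform of $q_n$ vanishes for $|\omega|>s+1/h$, whence $\|q_n\|_\gamma=O(n^{-\epsilon/2})$. Thus $f_0\pm q_n\in\mathcal A$ for large $n$.

By (3.2), Lemma 2.2 applies with $\tau^2=t^2f_0(x)k(0)/\mu_{f_0}$. It gives

$$\liminf nhR_n(\mathcal A)\ge\frac{t^2f_0(x)^2k(0)^2}{\pi^2+t^2f_0(x)k(0)/\mu_{f_0}}.$$

As $t\to\infty$ the right side tends to $f_0(x)\mu_{f_0}/(\pi L)$. Letting $\epsilon\to0$ and $f_0(x)\mu_{f_0}\to P$ finishes the proof. □
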